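# Dimension-Optimal Regret for Efficient Online Reinforcement Learning with Linear Function Approximation: Adaptive Adversaries and Large Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear MDPs with adversarial costs, unknown dynamics and bandit feedback. The known efficient algorithms assume that the adversary cannot react to the learner's trajectories, and their running time may grow polynomially with the number of actions $A$. We remove each of these restrictions in turn. Against a fully adaptive adversary, we give a polynomial time policy optimization algorithm with regret $\widetilde O(H^2\sqrt{dK\log A})$ with high probability. Against an oblivious adversary, we give a version with expected regret $\widetilde O(dH^{5/2}\sqrt K)$ that accesses the actions only through oracles, in time independent of $A$. Both bounds hold for every $K$, need no simulator, and are optimal in $d$ and $K$ up to logarithmic factors. The best previous bound for an efficient algorithm is $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$.

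## 1 Introduction

A reinforcement learning agent in a large environment has to generalize across states, and often faces costs that change over time. The linear MDP (Jin et al., 2020b) with adversarial costs is the basic model that combines these two difficulties. We study it with unknown dynamics and bandit feedback, over $K$ episodes of length $H$, with features of dimension $d$.

Luo et al. (2021) proved the first sublinear regret bound in this setting, $\widetilde O(K^{14/15})$. Sherman, Koren and Mansour (2023) improved it to $\widetilde O(dH^2K^{6/7}+d^{3/2}H^4K^{5/7})$. Liu et al. (2024) obtained $K^{3/4}$ efficiently and $\sqrt{d^7H^7K}$ inefficiently. Three recent works reach $\sqrt K$ in polynomial time:

- Liu et al. (2026) obtain $\widetilde O(d^5H^{9/2}\sqrt K)$, using only the total cost of each episode.
- Kulkarni et al. (2026) obtain $\widetilde O(d^3H^4\sqrt K)$.
- Levy et al. (2026) obtain $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$.

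All three assume that the costs are fixed in advance. Sherman et al. allow the costs to depend on the learner's policies, but exclude dependence on its trajectories. This rules out, for instance, costs generated by other learning agents. Efficiency in these works also permits time polynomial in $A$, which rules out combinatorial and continuous action sets.

**Contributions.** Theorem 1 gives regret $\widetilde O(H^2\sqrt{dK\log A})$ with high probability against an adversary that sees the entire history. The benchmark is the best policy for the realized costs. To our knowledge, no earlier efficient algorithm for this problem covers such an adversary, and the bound improves on those above in both $d$ and $H$ even for oblivious costs. Theorem 2 gives expected regret $\widetilde O(dH^{5/2}\sqrt K)$ for oblivious costs and arbitrarily large action sets, in time $\mathrm{poly}(d,H,K)$.

The known lower bounds are $\Omega(H^{3/2}\sqrt{dK})$ with few actions (Domingues et al., 2021, with one-hot features) and $\Omega(dH^{3/2}\sqrt K)$ with exponentially many (Zhou et al., 2021). Gaps of $\sqrt H$ and $H$, respectively, remain open. We also do not obtain both extensions with a single algorithm.

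**Overview of techniques.** Like Sherman et al. (2023), we hold a policy fixed over a block of episodes to obtain i.i.d. trajectories. We call it the *anchor*. Like Luo et al. (2021), we use bonuses to move estimation errors from the benchmark's trajectories to the learner's. We add three components.

First, the anchor is played in only half of the episodes. The other half play a small *tilt* of it, learned by online least squares (Vovk, 2001; Azoury and Warmuth, 2001). The tilt earns back what blocking loses, so blocks of length about $\sqrt K$ become affordable.

Second, we normalize the cost observed in an episode by the Gram matrix of that episode and the later ones. The estimation errors then form a martingale even when the adversary adapts. This builds on two earlier ideas for oblivious costs: evaluating a policy on future episodes (Kulkarni et al., 2026), and self-normalization justified by exchangeability (Levy et al., 2026).

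Third, we express bonuses as survival probabilities along sampled trajectories, as in Levy et al. (2026). We then pass the resulting values through a softplus function. This suppresses estimation noise in the regions where a bounded bonus cannot pay for it.

### 1.1 Additional Related Work

**Adaptive adversaries.** High probability bounds are known for adversarial linear bandits (Lee et al., 2020; Zimmert and Lattimore, 2022) and tabular MDPs (Jin et al., 2020a; Lee et al., 2020). A union bound over linear policies would cost a factor of $\sqrt d$. We avoid it by using one measure that dominates all occupancy measures, the property called coverability by Xie et al. (2023).

**Large action sets.** Continuous exponential weights is a standard way to handle large action sets in linear bandits (Hazan and Karnin, 2016; Ito et al., 2019). Van Erven et al. (2025) use it for linear contextual bandits with i.i.d. action sets. We run it separately at every state.

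## 2 Problem Setup

**Episodic linear MDPs with adversarial costs.** The MDP has a measurable state space $\mathcal S$, an action set of size $A$, horizon $H$, transitions $\mathbb P_h$ and a fixed initial state $s_1$.

**Assumption 1.** There is a known feature map with $\|\phi(s,a)\|\le1$ such that
$$\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\psi_h(\cdot),\qquad \ell_h^k(s,a)=\phi(s,a)^\top \mathbf c_h^k\in[-1,1].$$
Here $\|\mathbf c_h^k\|\le\sqrt d$, and the unknown signed measures $\psi_h$ satisfy $\|\int f\,d\psi_h\|\le\sqrt d$ whenever $\|f\|_\infty\le1$.

This is the assumption of Sherman et al. (2023). In episode $k$ the adversary chooses $\ell^k$. The learner then draws a Markov policy $\pi^k$, executes it, and observes $(s_h^k,a_h^k,\ell_h^k(s_h^k,a_h^k))_{h\le H}$. An *adaptive* adversary knows the algorithm and everything that happened before episode $k$, including the learner's past random choices. It does not see the fresh randomness of episode $k$. An *oblivious* adversary fixes all costs in advance.

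**Learning objective.** For a cost function $c=(c_h)$, let $Q_h^\pi(\cdot;c)$ and $V_h^\pi(\cdot;c)$ be the usual value functions, and let $V^\pi(c)=V_1^\pi(s_1;c)$. The regret is the random variable
$$\mathrm{Reg}=\sum_{k=1}^KV^{\pi^k}(\ell^k)-\inf_{\pi^\star}\sum_{k=1}^KV^{\pi^\star}(\ell^k).$$

**Additional notation and definitions.** $\mathbb E^\pi$ is the expectation over a fresh trajectory of $\pi$. When the anchor $\pi$ and the step $h$ are clear, $\langle f\rangle_s$ and $\mathrm{Var}_sf$ are the mean and variance of $f(s,a)$ for $a\sim\pi_h(\cdot|s)$. We write $C$ for universal constants, which $\lesssim$ hides. Running time counts exact arithmetic operations.

For a list of vectors $Z=(z_i)$, the *leverage* of $x$ is
$$\mathrm{lev}_Z(x)=\min\Big\{\|\alpha\|^2:\sum_i\alpha_iz_i=x\Big\}\in[0,\infty].$$
When it is finite, the minimizer is $\alpha_i^Z(x)=x^\top(\sum_jz_jz_j^\top)^\dagger z_i$. The least squares prediction from targets $Y_i$ is $\mathrm{LS}_Z[Y](x)=\sum_i\alpha_i^Z(x)Y_i$.

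For a parameter $p\ge1$, the softplus function is $g(y)=\frac1p\log(1+e^{py})$. It is convex, increasing and 1-Lipschitz, and $0\le g(y)-\max\{y,0\}\le e^{-p|y|}$.

## 3 Algorithm and Main Result

Our method, **P**olicy **O**ptimization with **A**nchors and **T**ilts, is given in Algorithm 1. Throughout, $\iota=\log(4AdH/\delta)$.

**Blocks and phases.** A block has $n=2^b-1$ episodes, split into consecutive *phases* of lengths $2^{b-1},\dots,2,1$. A phase is *long* if it has at least $4p$ episodes. The costs of a long phase are estimated from its own episodes. They are then evaluated on the transitions of the next phase, which the adversary had not seen when choosing them.

> **Algorithm 1 (PO-AT).** Set $p=\lceil\log_2(5K)\rceil$ and $\eta=1/(6000p)$. Let $n$ be the least number of the form $2^b-1$ that is at least $\sqrt{dKp^3/\iota}$. Start with the uniform anchor $\pi$. In each block:
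>
> 1. In each episode $k$, flip a fair coin $\xi_k\in\{0,1\}$. Play $\pi$ if $\xi_k=1$, and the tilt $\tilde\pi^k$ of Section 3.3 otherwise.
> 2. For each long phase $I$, compute $\hat\ell_I$ as in Section 3.2. Let $\pi'_I$ be the output of Algorithm 2 on the cost $(\hat\ell_I+5)/(7H)$ and the episodes of the next phase. For the other phases let $\pi'_I=\pi$.
> 3. Replace $\pi_h(\cdot|s)$ by $\sum_I\frac{|I|}n\pi'_{I,h}(\cdot|s)$.

In Sections 3.1 and 3.2, the regressor of episode $k$ at step $h$ is $z_h^k=\xi_k\phi(s_h^k,a_h^k)$. Tilted episodes therefore receive weight zero.

**Theorem 1.** *Under Assumption 1, for every $K$, every $\delta\in(0,1)$ and every adaptive adversary, Algorithm 1 runs in time $\mathrm{poly}(d,H,A,K)$ and, with probability at least $1-\delta$,*
$$\mathrm{Reg}=O\Big(H^2\sqrt{dK\log(4AdH/\delta)}\,\log^{5/2}(2K)\Big).$$

### 3.1 Policy improvement with damped bonuses

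Half of the data defines a rate $\kappa_h(s)$, which measures how unreliable an update at $s$ would be. The other half estimates the cost-to-go, and the probability of surviving when a trajectory is terminated at rate $\kappa$. Low survival lowers the perceived cost, and so drives exploration.

> **Algorithm 2.** The input is the anchor $\pi$, a known cost with $c_h\in[0,1/H]$, and $N/2\ge2p$ episodes. Form $2p$ disjoint groups of $m=\lfloor N/(4p)\rfloor$ episodes. Let $Z_h^r$ list the regressors of group $r$, and let $Z_h$ list those of groups $p+1,\dots,2p$ together. All functions below are evaluated at $\phi(s,a)$.
>
> 1. For each group set $\omega_h^r=\min\{1,8p\,\mathrm{lev}_{Z_h^r}\}$ and $\hat Q_h^r=\big(c_h+\mathrm{LS}_{Z_h^r}[\sum_{t>h}c_t(s_t,a_t)]\big)\mathbf 1\{\omega_h^r<1\}$.
> 2. Set $\kappa_h(s)=\min\big\{1,\sum_{r\le p}\big(6\eta\mathrm{Var}_s\hat Q_h^r+8\langle\omega_h^r\rangle_s\big)\big\}$.
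> 3. Set $\omega_h=\min\{1,8p\,\mathrm{lev}_{Z_h}\}$ and
> $$\hat Q_h=c_h+\mathrm{LS}_{Z_h}\Big[\sum_{t>h}c_t(s_t,a_t)\Big],\qquad \hat S_h=1-\mathrm{LS}_{Z_h}\Big[1-\prod_{t>h}(1-\kappa_t(s_t))\Big].$$
> 4. Set $\hat y_h=\hat Q_h+4\hat S_h^2-3-3\omega_h$ where $\omega_h<1$, and $\hat y_h=-3$ elsewhere.
> 5. Return $\pi'_h(a|s)\propto\pi_h(a|s)\exp(-\eta g(\hat y_h(s,a)))$.

### 3.2 Obtaining optimistic cost estimates

Number the episodes of a phase $1,\dots,N$, fix $h$, and let $Z_{\ge i}=(z_h^i,\dots,z_h^N)$. For $x=\phi(s,a)$ define
$$X_i=(N-i+1)\,\alpha_i^{Z_{\ge i}}(x)\,\ell_h^i(s_h^i,a_h^i)\,\mathbf 1\{\mathrm{lev}_{Z_{\ge i}}(x)\le1\},\qquad b_h(s,a)=\frac1N\sum_i\min\{1,\mathrm{lev}_{Z_{\ge i}}(x)\}.$$
The estimate of the average cost of the phase is
$$\hat\ell_h(s,a)=\mathrm{clip}_{[-2,2]}\Big(\frac1N\sum_iX_i\Big)-3b_h(s,a)\in[-5,2].$$

### 3.3 Tilting the anchor

In each anchor episode $i$, draw an extra action $\tilde a_h^i\sim\pi_h(\cdot|s_h^i)$ at every step, without playing it. Record $x_h^i=\phi(s_h^i,a_h^i)-\phi(s_h^i,\tilde a_h^i)$, and the total episode cost divided by $H$, denoted $L^i$. For episode $k$ define
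$$f_h^k(x)=\mathrm{clip}_{[-1,1]}\Big(x^\top\Big(I_d+xx^\top+\sum_ix_h^ix_h^{i\top}\Big)^{-1}\sum_ix_h^iL^i\Big),$$
where the sums run over the earlier anchor episodes of the current phase. Note that $f_h^k$ is an odd function.

At state $s$, the tilt $\tilde\pi_h^k$ draws $a,\tilde a\sim\pi_h(\cdot|s)$ independently. It plays $a$ with probability $\frac12\big(1-\frac18f_h^k(\phi(s,a)-\phi(s,\tilde a))\big)$, and $\tilde a$ otherwise.

## 4 The Oracle Setting

We now allow exponentially large or infinite action sets. Let $\mathcal X_s$ be the convex hull of the features available at $s$, assumed compact. For an affine function $w$, let $\mu_{s,w}$ be the distribution on $\mathcal X_s$ with density proportional to $e^{-w(x)}$ in the affine hull of $\mathcal X_s$. Let $\mathrm{osc}_s(w)=\max_{\mathcal X_s}w-\min_{\mathcal X_s}w$.

**Assumption 2.** Given $s$ and $w$, the learner can (i) minimize $w$ over $\mathcal X_s$, and (ii) draw $x\sim\mu_{s,w}$ together with a random action $a$ such that $\mathbb E[\phi(s,a)\mid x]=x$.

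For rational polytopes, linear optimization over the actions suffices. It yields membership tests and convex decompositions (Grötschel et al., 1988), and hence log-concave sampling with inverse polynomial total variation error (Lovász and Vempala, 2007), all in polynomial time. Our algorithm draws polynomially many samples, so this error can be made to affect the regret by at most $1$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $K$ and every oblivious adversary, Algorithm 3 uses $\mathrm{poly}(d,H,K)$ operations and oracle calls, and*
$$\mathbb E[\mathrm{Reg}]=O\big(dH^{5/2}\sqrt K\log^2(2dHK)\big).$$

We treat the points $x\in\mathcal X_s$ as actions, and the draw of $a$ as part of the environment. Regressors are now $\xi_k(1,x_h^k)$, so predictions are affine in $x$. The local computations below use random samples, generated from a fresh seed attached to each visit to a state. We regard the seed as part of the state, which preserves Assumption 1. The constant $C_0$ is that of Lemma 8.

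> **Algorithm 3 (PO-AT, oracle version).** Let $\eta$ be a small universal constant. With large universal constants $C_1,C_2,C_3$, set
> $$p=\lceil C_1\log(2dHK)\rceil,\quad\beta=C_2p^3,\quad M=\lceil(2dHK)^{C_3}\rceil,\quad m=\lceil p\sqrt{K/H}\rceil,\quad R=2Kd(d+1)\log(2K).$$
> The anchor is $\pi_h(\cdot|s)=\mu_{s,w_h(s)}$, with $w_h(s)=0$ initially. In each block of $n=2Hm$ episodes:
>
> 1. Play as in step 1 of Algorithm 1, treating the block as one phase.
> 2. Shuffle the episodes uniformly, and give each step $h$ two separate lists of $m$ episodes, with regressors $Z_h^\circ$ and $Z_h$.
> 3. Set $y_{H+1}=1$. For $h=H,\dots,1$, regress the targets $(\ell_h^k(s_h^k,a_h^k)+1)/(2H)+y_{h+1}(s_{h+1}^k)$ on each of the two lists, obtaining $\hat q^\circ$ and $\hat q$. At a state $s$:
>    - Draw $M$ points from $\pi_h(\cdot|s)$, with empirical mean $\hat{\mathbb E}$ and variance $\widehat{\mathrm{Var}}$. Set $\omega=\beta\,\hat{\mathbb E}(\mathrm{lev}_{Z_h^\circ}+\mathrm{lev}_{Z_h})$.
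>    - If $\omega>1$, set $y_h(s)=-1$ and leave $w_h(s)$ unchanged.
>    - Otherwise set $Y=\hat{\mathbb E}\hat q^\circ-2C_0\eta\widehat{\mathrm{Var}}\,\hat q^\circ-\omega$ and $y_h(s)=\mathrm{clip}_{[-1,3]}Y$. Add $\eta g'(Y)\hat q$ to $w_h(s)$. If now $\mathrm{osc}_s(w_h(s))>R$, reset $w_h(s)=0$.

The softplus enters only through its slope, so the policies remain log-concave.

## 5 Analysis Overview

Let $I$ range over the long phases of the complete blocks of Algorithm 1. There are $J\le pK/n$ of them. Write $\pi_I$ for the anchor of $I$ and $\bar\ell_I$ for its average cost. The regret against $\pi^\star$ in these phases equals
$$\underbrace{\sum_I\sum_{k\in I}\big(V^{\pi^k}(\ell^k)-V^{\pi_I}(\ell^k)\big)}_{\text{Tilt}}+\underbrace{\sum_I|I|V^{\pi_I}(\bar\ell_I-\hat\ell_I)}_{\text{Bias1}}+\underbrace{\sum_I|I|V^{\pi^\star}(\hat\ell_I-\bar\ell_I)}_{\text{Bias2}}+\underbrace{\sum_I|I|\big(V^{\pi_I}(\hat\ell_I)-V^{\pi^\star}(\hat\ell_I)\big)}_{\text{OMD}}.\tag{1}$$
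The central quantity is the part of the variance of the return that is due to the choice of actions:
$$\mathcal V^\pi(c)=\sum_h\mathbb E^\pi\,\mathrm{Var}_{s_h}Q_h^\pi(\cdot;c),\qquad W=\sum_I|I|\,\mathcal V^{\pi_I}(\bar\ell_I/H).$$

**Bounding Bias1 + Bias2.** The cost estimates are optimistic at every state-action pair, and their bias under the anchor is $\widetilde O(d/|I|)$. The two terms are $\widetilde O(Hn+HdK/n)$.

**Bounding the OMD term.** The step size per block is nearly constant, so the second order term of mirror descent can be linear in $K$. Algorithm 2 moves this term onto the anchor's trajectories, where it is at most $55\eta pHW$. The remainder is $\widetilde O(H^2(n+dK/n))$.

**Bounding the Tilt term.** The tilt exploits the same variation between actions. It contributes $-HW/96$, up to terms of the order of the final bound.

**Concluding the proof.** Since $55\eta p<1/96$, the terms in $W$ cancel, and $n\approx\sqrt{dK}$ balances the rest. Theorem 2 uses the same cancellation. Full proofs follow in the appendix.

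## A Analysis Preliminaries

**Independence.** We may suppose that every episode has its own coin and anchor trajectory, the latter being executed when $\xi_k=1$. Given the history before episode $k$ and the cost $\ell^k$, the coins and anchor trajectories of episodes $k,k+1,\dots$ of the block are i.i.d. This holds for every adversary, because costs affect neither the transitions nor the current anchor.

**Regression.** We call $X$ *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\theta X}\le e^{\theta^2\sigma^2/2}$ for all $\theta$. This implies $\mathbb Ee^{\lambda X^2}\le(1-2\lambda\sigma^2)^{-1/2}$ for $0\le\lambda<1/(2\sigma^2)$.

Suppose that, given $Z$, the targets are independent, lie in intervals of length $B$, and have means $z_i^\top w$ whenever $z_i\ne0$. If $\mathrm{lev}_Z(x)<\infty$, Hoeffding's lemma gives that
$$\mathrm{LS}_Z[Y](x)-x^\top w\ \text{ is }\ \tfrac14B^2\,\mathrm{lev}_Z(x)\text{-sub-Gaussian}.\tag{2}$$
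By Assumption 1, every fixed bounded function of the anchor trajectory after step $h<H$ has such a linear conditional mean. Likewise $Q_h^\pi(\cdot;\ell^k)=\phi^\top q$ for some $q$ with $\|q\|\le H\sqrt d$.

**Action variance.** The function $\sqrt{\mathcal V^\pi}$ is a seminorm that vanishes on constant costs. By the law of total variance,
$$\mathcal V^\pi(c)\le\mathbb E^\pi\Big(\sum_hc_h\Big)^2\le H\,V^\pi(c^2).\tag{3}$$

**Lemma 1.** *Let $x,x_1,\dots,x_m\in\mathbb R^d$ be i.i.d., and let $Z=(\xi_ix_i)_{i\le m}$ with independent fair coins $\xi_i$. Then $\mathbb E\min\{1,\mathrm{lev}_Z(x)\}\le4d/(m+1)$.*

*Proof.* Add $z_0=\xi_0x$, and let $\Lambda=\sum_{i=0}^mz_iz_i^\top$. The numbers $z_i^\top\Lambda^\dagger z_i$ are exchangeable and sum to $\operatorname{rank}\Lambda\le d$. The one with $i=0$ equals $t/(1+t)$ for $t=\mathrm{lev}_Z(z_0)$, read as $1$ when $t=\infty$. Now use $\min\{1,t\}\le2t/(1+t)$ and $\Pr(\xi_0=1)=1/2$. ∎

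In the next two lemmas, $\mathbb E_i$ conditions on the past of an adapted sequence.

**Lemma 2.** *If $|Y_i|\le1/\theta$, then with probability at least $1-\delta$, $\sum_iY_i\le\sum_i(\mathbb E_iY_i+\theta\mathbb E_iY_i^2)+\theta^{-1}\log(1/\delta)$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\big(\theta\sum_i(Y_i-\mathbb E_iY_i-\theta\mathbb E_iY_i^2)\big)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 3.** *Let $X^i$ be an adapted sequence of at most $K$ random cost functions, with $\mathbb E_i\exp X_h^i(s,a)\le1+1/K$ for each fixed $h,s,a$. Let $w_i\in[0,1]$ be deterministic. With probability at least $1-\delta$, all policies $\pi^\star$ satisfy $\sum_iw_iV^{\pi^\star}(X^i)\lesssim H\iota$.*

*Proof.* Let $\nu_1$ be the point mass at $s_1$, and $\nu_{h+1}=\sum_{j\le d}|\psi_{h,j}|$. By Assumption 1, $\nu_h$ has mass at most $d^{3/2}$, and it is an upper bound on the law of $s_h$ under every policy. Put $G_h=\sum_iw_iX_h^i$. Jensen's inequality and the tower rule give $\mathbb Ee^{G_h(s,a)}\le e$. For every $\pi^\star$,
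$$\mathbb E^{\pi^\star}G_h\le\log\mathbb E^{\pi^\star}e^{G_h}\le\log\int\sum_ae^{G_h(s,a)}\,d\nu_h(s).$$
The integral does not depend on $\pi^\star$ and has expectation at most $eAd^{3/2}$. Apply Markov's inequality for each $h$. ∎

## B Theorem Proofs

We first state the lemmas that control the regret terms. They are proved in Appendices C and D.

**Lemma 4 (Tilt).** *In either algorithm, fix $J$ phases, and define* Tilt *and $W$ as in Section 5. With probability at least $1-2\delta$,*
$$\mathrm{Tilt}\le-\frac{HW}{96}+CH^2\big(Jdp+\log(H/\delta)\big)+CH\sqrt{K\log(1/\delta)}.$$

**Lemma 5 (Cost estimates).** *Condition on the history before a phase of length $N$. Let $t=\hat\ell-\bar\ell$ and $\bar b=\mathbb Eb$. At every $h,s,a$,*
$$|t|\le6,\qquad-5\bar b\le\mathbb Et\le-\bar b,\qquad\mathbb Et^2\le25\bar b.$$
*Moreover, $\mathbb E^\pi\bar b_h\le4dp/N$ for the anchor $\pi$.*

**Lemma 6 (Improvement).** *Condition on the history before the episodes given to Algorithm 2. There are random cost functions $X,X'$ and a random $D\in[0,1]$, all determined by these episodes, such that every $\pi^\star$ satisfies*
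$$V^\pi(c)-V^{\pi^\star}(c)\le\frac1\eta V^{\pi^\star}\Big(\log\frac{\pi'}\pi+X+X'\Big)+8D+\frac1K.$$
*At every $h,s,a$ we have $\mathbb Ee^X\le1$ and $\mathbb Ee^{X'}\le1+1/K$. Moreover, $\mathbb ED\le12\eta p\,\mathcal V^\pi(c)+Cp^3dH/N$.*

For Algorithm 3, fix $\pi^\star$ and let $x_h^\star(s)$ be its mean feature at $s$. Let $\rho_h(\cdot|s)$ be uniform on $(1-\frac1K)x_h^\star(s)+\frac1K\mathcal X_s$. Define $\mathcal K(\pi)=\sum_h\mathbb E^\rho\,\mathrm{KL}(\rho_h(\cdot|s_h)\,\|\,\pi_h(\cdot|s_h))$.

**Lemma 7 (Oracle improvement).** *Condition on the history before a block of Algorithm 3 with anchor $\pi$, average cost $\bar\ell$ and next anchor $\pi'$. For small enough $\eta$, and with $C$ independent of $\eta$,*
$$\frac{V^\pi(\bar\ell)-V^\rho(\bar\ell)}{2H}\le\frac{\mathcal K(\pi)-\mathbb E\mathcal K(\pi')}\eta+C\eta\mathcal V^\pi(\bar\ell/H)+\frac{Cp^3dH}m.$$

### B.1 Theorem 1 proof

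Assume $\iota\le K$ and $n\le K$, since otherwise the bound follows from $\mathrm{Reg}\le2HK$. The short phases and the last incomplete block contain at most $8pK/n+n$ episodes, each contributing at most $2H$. It remains to bound (1). Each event below has probability $1-O(\delta)$ and covers all $\pi^\star$ at once.

*Bias terms.* Let $t_I=\hat\ell_I-\bar\ell_I$. By Lemma 5, $\mathbb Ee^{t_I/25}\le1-\bar b/25+25\bar b/625=1$. Lemma 3 with weights $|I|/n$ gives $\mathrm{Bias2}\lesssim Hn\iota$.

Put $B_I=-V^{\pi_I}(t_I)/H$ and $T_I=V^{\pi_I}(t_I^2)/H$, so that $B_I^2\le T_I\le36$. By Lemma 5, their conditional means are at most $20dp/|I|$ and $100dp/|I|$. Lemma 2, applied to $\frac{|I|}nB_I$ and to $\frac{|I|}nT_I$, gives
$$\mathrm{Bias1}\lesssim H(Jdp+n\iota),\qquad\sum_I|I|T_I\lesssim Jdp+n\iota.\tag{4}$$

*OMD term.* Let $c_I=(\hat\ell_I+5)/(7H)$. We sum Lemma 6 with weights $7H|I|$.

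By concavity of the logarithm, within a block $\sum_I\frac{|I|}n\log(\pi'_I/\pi_I)$ is at most the log-ratio of the new anchor to the old one. These ratios telescope to at most $\log A$ at every $h,s,a$. Lemma 3 bounds the terms in $X$ and $X'$. Lemma 2 gives $\sum_I|I|D_I\le2\sum_I|I|\mathbb ED_I+n\iota$, with the conditional expectations of Lemma 6. Hence
$$\mathrm{OMD}\le7\cdot8\cdot24\,\eta pH\sum_I|I|\mathcal V^{\pi_I}(c_I)+CH^2(n\iota/\eta+Jdp^3).$$
By (3), $\mathcal V^{\pi_I}(c_I)\le\frac2{49}\big(\mathcal V^{\pi_I}(\bar\ell_I/H)+T_I\big)$. Together with (4), this yields
$$\mathrm{OMD}\le55\eta pHW+CH^2(np\iota+Jdp^3).$$

*Conclusion.* Add Lemma 4, and use $55\eta p<1/96$ and $J\le pK/n$:
$$\mathrm{Reg}\lesssim H^2\big(np\iota+dKp^4/n\big)+H\sqrt{K\iota}\lesssim H^2p^{5/2}\sqrt{dK\iota}.$$
Rescaling $\delta$ proves the bound.

The algorithm stores $O(KH)$ vectors and $d\times d$ matrices. Policies are needed only at the $KH$ visited states, where they are computed by replaying the past updates. The running time is therefore polynomial. ∎

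### B.2 Theorem 2 proof

Assume $K\ge H$, since otherwise the bound is trivial. The policy $\rho$ has the same value as a policy that deviates from $\pi^\star$ with probability $1/K$ at each step. Replacing $\pi^\star$ by $\rho$ thus costs at most $2H^2$ in total. The initial anchor has $\mathcal K\le Hd\log K$.

Sum Lemma 7 over the complete blocks with weight $2Hn$, and add Lemma 4 with $\delta=1/(2K)$. Since $W\le K$, the failure event of that lemma contributes $O(H)$. For a small constant $\eta$ the terms in $W$ cancel, leaving
$$\mathbb E[\mathrm{Reg}]\lesssim H^2ndp+H^2Kdp^3/m+H\sqrt{Kp}\lesssim dH^{5/2}p^2\sqrt K.$$
Each visited state replays at most $K$ updates, and each update makes $M+2$ oracle calls. ∎

## C Regret Terms Proofs

### C.1 Tilt Term

*Proof of Lemma 4.* Fix an episode $k$ with anchor $\pi$, and condition on the past and on $\ell^k$. Below, $\mathbb E$ averages over an anchor trajectory and its extra actions. We write $L$ for its normalized cost and $f_h$ for $f_h^k(x_h)$.

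Because $f_h^k$ is odd, $\tilde\pi_h^k(a|s)=\pi_h(a|s)(1-v_h(s,a))$, where $v_h=\frac18\mathbb E[f_h\mid s_h,a_h]$ and $\langle v_h\rangle_s=0$. The likelihood ratio of a trajectory is $\prod_h(1-v_h)$. The variable $F=\prod_h(1-v_h)-1+\sum_hv_h$ has mean zero. Since $\log(1-v)\ge-v-v^2$ for $|v|\le1/2$, we have $F\ge-\sum_hv_h^2$. Hence $\mathbb E|F|\le2\sum_h\mathbb Ev_h^2$.

The extra actions do not affect $L$, and $|L|\le1$. Therefore
$$\frac{V^{\tilde\pi^k}(\ell^k)-V^\pi(\ell^k)}H\le-\frac18\sum_hG_h^k,\qquad G_h^k=\mathbb E[Lf_h]-\tfrac14\mathbb Ef_h^2.\tag{5}$$

Fix $h$ and write $Q_h^\pi(\cdot;\ell^k)/H=\phi^\top q^k$. The vector $q^k$ lies in the convex set $\mathcal W=\{w:\|w\|\le\sqrt d,\ \sup_{s,a}|w^\top\phi(s,a)|\le1\}$. Let $\Gamma=\mathbb E^\pi\mathrm{Cov}_{a\sim\pi_h(\cdot|s_h)}\phi(s_h,a)\preceq I_d$. Since $x_h$ is centered given the trajectory up to $s_h$, we have $\mathbb E[Lx_h]=\Gamma q^k$ and $\mathbb E[x_hx_h^\top]=2\Gamma$.

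Take a $\sqrt{d/K}$-net inside $\mathcal W$ of size at most $(1+2\sqrt K)^d$, and fix a net point $w_I$ for each phase. For $k\in I$ put
$$u=\tfrac13w_I^\top x_h\in[-1,1],\qquad Y_k=\xi_k\big[(L-u)^2-(L-f_h)^2\big].$$
For any sequence with labels in $[-1,1]$, the Vovk–Azoury–Warmuth forecaster has square loss regret at most $\|w\|^2+\log\det(I_d+\sum_ix_ix_i^\top)$ against every $w$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Our $f_h^k$ is its clipped prediction, and clipping only reduces the loss. Thus $\sum_kY_k\ge-CJdp$.

Also $|Y_k|\le4$ and $Y_k^2\le32\xi_k(f_h^2+u^2)$. Averaging over the coin as well,
$$\mathbb EY_k+\tfrac1{64}\mathbb EY_k^2\le G_h^k-\big(\mathbb E[Lu]-\tfrac34\mathbb Eu^2\big)=G_h^k-\tfrac13w_I^\top\Gamma q^k+\tfrac16w_I^\top\Gamma w_I.$$
Apply Lemma 2 with $\theta=1/64$, and take a union bound over $h$ and all choices of $(w_I)$. We may then choose $w_I$ nearest to the realized phase average $\bar q_I$ of the vectors $q^k$. This gives
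$$\sum_kG_h^k\ge\sum_I\frac{|I|}6\big(\|\bar q_I\|_\Gamma^2-\|w_I-\bar q_I\|_\Gamma^2\big)-C\big(Jdp+\log(H/\delta)\big).$$
Here $|I|\,\|w_I-\bar q_I\|_\Gamma^2\le d$, and the sum over $h$ of $\|\bar q_I\|_\Gamma^2$ is $\mathcal V^{\pi_I}(\bar\ell_I/H)$. Substitute into (5). The tilt is played with probability $1/2$, so Azuma's inequality for the coins finishes the proof. ∎

### C.2 Bias Terms

*Proof of Lemma 5.* Fix $h,s,a$. Let $\mathcal G_i$ be generated by the history before episode $i$, the cost $\ell^i$, and the *unordered* multiset $Z_{\ge i}$. These σ-fields increase with $i$, and $X_i$ is $\mathcal G_{i+1}$-measurable.

By the independence property of Appendix A, given $\mathcal G_i$ the vector $z_h^i$ is uniform on $Z_{\ge i}$. When it is nonzero, the observed cost is $z_h^{i\top}\mathbf c_h^i$. So on the $\mathcal G_i$-measurable event $\mathrm{lev}_{Z_{\ge i}}(x)\le1$,
$$\mathbb E[X_i|\mathcal G_i]=\sum_{j\ge i}\alpha_j^{Z_{\ge i}}(x)\,z_h^{j\top}\mathbf c_h^i=\ell_h^i(s,a),\qquad\mathbb E[X_i^2|\mathcal G_i]\le N\,\mathrm{lev}_{Z_{\ge i}}(x).$$
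Off this event, $X_i=0$.

Thus $E=\frac1N\sum_iX_i-\bar\ell$ is a centered martingale term with second moment at most $\bar b$, plus a term bounded by $b\le1$ in absolute value. So $|\mathbb EE|\le\bar b$ and $\mathbb EE^2\le4\bar b$. Clipping does not increase $|E|$, and changes $E$ by at most $(|E|-1)_+\le E^2/4$. The clipped error therefore has mean in $[-2\bar b,2\bar b]$, second moment at most $4\bar b$, and magnitude at most $3$. Subtracting $3b$ gives the three inequalities.

Finally, Lemma 1 gives $\mathbb E^\pi\bar b_h\le\frac1N\sum_i\frac{4d}{N-i+2}\le4dp/N$. ∎

### C.3 OMD Term

*Proof of Lemma 6.* Let $Q_h,V_h\in[0,1]$ be the values of $\pi$ for the cost $c$. Define survival probabilities by
$$S_{H+1}=1,\qquad S_h(s,a)=\mathbb P_hS_{h+1}(s,a),\qquad S_h(s)=(1-\kappa_h(s))\langle S_h\rangle_s.$$
Set $y_h(s,a)=Q_h(s,a)+4S_h(s,a)^2-3$, $\;y_h(s)=V_h(s)+4S_h(s)^2-3$ and $\Phi_h(s)=g(y_h(s))$. Define
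$$X_h=\eta\big(g(\hat y_h)-g(y_h)\big)(s,a),\qquad X'_h=\log\big\langle e^{-\eta(g(\hat y_h)-\Phi_h(s))}\big\rangle_s,\qquad D=1-S_1(s_1).$$

*The pathwise inequality.* By Jensen's inequality, $y_h(s,a)\le(c_h+\mathbb P_hy_{h+1})(s,a)$. Since $c_h\ge0$ and $g$ is convex, increasing and 1-Lipschitz,
$$g(c_h+\mathbb P_hy_{h+1})\le c_h+\mathbb P_h\,g(y_{h+1}).\tag{6}$$
The update rule therefore gives $\log(\pi_h/\pi'_h)\le\eta(c_h+\mathbb P_h\Phi_{h+1}-\Phi_h)+X_h+X'_h$. Sum over $h$ under $\pi^\star$. The potentials telescope, and the claim follows from
$$\Phi_1(s_1)-g(1)\ge V^\pi(c)+4S_1(s_1)^2-4-1/K\ge V^\pi(c)-8D-1/K.$$

*The bound on $X$.* Fix $h$ and drop it from the notation. Condition on the first $p$ groups and on $Z_h$. This fixes $\kappa$, $S$, $y$ and $\omega$. We claim that
$$\mathbb Ee^{p(\hat y-y)}\le1,\qquad\mathbb Ee^{-\theta(\hat y-y)}\le e^{5\theta\omega}\quad(0\le\theta\le1).\tag{7}$$
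If $\omega=1$, both hold because $\hat y-y\in[-5,0]$. Otherwise the leverage is $\omega/(8p)$, and
$$\hat y-y=\zeta+4(\hat S-S)^2-3\omega,\qquad\zeta=(\hat Q-Q)+8S(\hat S-S).$$
By (2) with $B=9$, $\mathbb Ee^{\theta\zeta}\le\exp(81\theta^2\omega/(64p))$ for all real $\theta$. This proves the second claim. By (2) with $B=1$, $\mathbb Ee^{8p(\hat S-S)^2}\le(1-\omega/2)^{-1/2}\le e^{\omega/2}$. Cauchy–Schwarz then gives
$$\mathbb Ee^{p(\hat y-y)}\le\exp\big(\tfrac{81}{32}p\omega+\tfrac14\omega-3p\omega\big)\le1.$$
Hence $e^{p(g(\hat y)-g(y))}=(1+e^{p\hat y})/(1+e^{py})$ has mean at most $1$. As $\eta\le p$, Jensen's inequality gives $\mathbb Ee^X\le1$.

*The bound on $X'$.* Fix $s$ as well, and consider two events:

- (a) some $r\le p$ has $\langle(\hat Q^r-Q)^2\rangle_s\le2\langle\omega^r\rangle_s$;
- (b) $\langle\omega\rangle_s\le\max_{r\le p}\langle\omega^r\rangle_s$.

By (2), $\mathbb E[(\hat Q^r-Q)^2\mid Z^r]\le\omega^r$. Markov's inequality and independence of the groups show that (a) fails with probability at most $2^{-p}$. Next, $\omega\le\omega^r$ for every $r>p$. So if (b) fails, the last $p$ of the $2p$ i.i.d. numbers $\langle\omega^r\rangle_s$ all exceed the first $p$. This has probability at most $\binom{2p}p^{-1}\le2^{-p}$.

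Both events are determined by the conditioning used for (7). There are three cases.

If $S(s)<1/2$, then $y(s)\le-1$. Since $g\ge0$, we get $e^{X'}\le e^{\eta\Phi(s)}\le1+2^{-p}$.

If (a) or (b) fails, we use $e^{X'}\le e^{3\eta}\le2$.

In the remaining case $\kappa(s)\le1/2$, so the minimum defining it is inactive. By (a), $\mathrm{Var}_sQ\le2\mathrm{Var}_s\hat Q^r+4\langle\omega^r\rangle_s$ for some $r$. With (b), this gives
$$\kappa(s)\ge3\eta\mathrm{Var}_sQ+7\langle\omega\rangle_s.\tag{8}$$
Let $\bar y=V(s)+4\langle S\rangle_s^2-3$. Since $\langle S\rangle_s\ge1/2$, we have $y(s)\le\bar y-\kappa(s)$. Put $\theta=\eta g'(y(s))\le\eta$ and $F(a)=y(s,a)-\bar y-5\omega(s,a)$. By convexity, $\eta(g(\hat y)-\Phi(s))\ge\theta(\hat y-y(s))$. So by (7), the conditional mean of $e^{X'}$ is at most $e^{-\theta\kappa(s)}\langle e^{-\theta F}\rangle_s$. Now $|F|\le10$, and
$$\langle F\rangle_s=4\mathrm{Var}_sS-5\langle\omega\rangle_s,\qquad\langle F^2\rangle_s\le3\mathrm{Var}_sQ+192\,\mathrm{Var}_sS+75\langle\omega\rangle_s.$$
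Using $\eta\le1/48$ and (8),
$$\langle e^{-\theta F}\rangle_s\le\exp\big(-\theta\langle F\rangle_s+\theta\eta\langle F^2\rangle_s\big)\le e^{\theta\kappa(s)}.$$
The three cases together give $\mathbb Ee^{X'}\le1+5\cdot2^{-p}\le1+1/K$.

*The bound on $D$.* We have $D\le\sum_h\mathbb E^\pi\kappa_h$ and $\mathbb E\,\mathrm{Var}_s\hat Q^r\le2\mathrm{Var}_sQ+2\mathbb E\langle\omega^r\rangle_s$. By Lemma 1, $\mathbb E\,\mathbb E^\pi\omega_h^r\le32pd/(m+1)\le128p^2d/N$. Summing over $r\le p$ and $h$ completes the proof. ∎

## D Oracle Setting Proofs

**Lemma 8.** *Let $f$ be affine. Write $\langle f\rangle$, $\mathrm{Var}f$ and $\|f\|$ for its mean, variance and $L^2$ norm under $\mu_{s,w}$. There is a universal $C_0$ such that:*

1. *$\langle f^4\rangle\le C_0\|f\|^4$, and $\log\langle e^{f-\langle f\rangle}\rangle\le C_0\mathrm{Var}f$ whenever $\mathrm{Var}f\le1/C_0$.*
2. *If $\mathrm{osc}_s(w)\le R$, then $\max_{\mathcal X_s}|f|\le5(d+R)\|f\|$ and $\mathrm{KL}(\rho\|\mu_{s,w})\le d\log K+R$.*
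3. *If $\mathrm{osc}_s(w)>R$, then $\mathrm{KL}(\rho\|\mu_{s,0})\le\mathrm{KL}(\rho\|\mu_{s,w})$.*

*Proof.* Part 1 follows by integrating the tail bound $\Pr(|X|>t)\le e^{1-t}$, valid for real log-concave $X$ with $\mathbb EX^2\le1$ (Lovász and Vempala, 2007).

For part 2, fix $x\in\mathcal X_s$ and $t=1/(2d+2R)$. The map $T(y)=(1-t)y+tx$ sends $\mathcal X_s$ into itself. A change of variables gives $\|f\|^2\ge(1-t)^de^{-tR}\|f\circ T\|^2\ge\frac12\|f\circ T\|^2$. Hence $t|f(x)|\le(1+\sqrt2)\|f\|$. The KL bound follows by bounding the density ratio.

For part 3, shift $w$ so that its minimum is $0$, and let $\bar w$ be its value at the centroid of $\mathcal X_s$. The standard centroid inequality gives $\bar w\ge\mathrm{osc}_s(w)/(d+1)$. The difference of the two divergences is $\mathbb E_\rho w+\log\mathbb E_{\mu_{s,0}}e^{-w}$. The first term is at least $\bar w/K$. Restricting to the copy of $\mathcal X_s$ shrunk by a factor $2K$ toward a minimizer, the second is at least $-d\log(2K)-\bar w/(2K)$. The sum is nonnegative by the choice of $R$. ∎

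*Proof of Lemma 7.* Call a term *negligible* if it can be made smaller than $\eta/(HK)^2$ by enlarging $C_1$ and then $C_3$. Condition on which $2m$ episodes belong to each step. Let $c_h$ be the average of $(\ell_h^k+1)/(2H)$ over the episodes of step $h$, and put $\Phi_h=g(y_h)$.

Fix $h$ and $s$, and use the notation of Lemma 8 for $\pi_h(\cdot|s)$. Set $\lambda=\langle\mathrm{lev}_{Z_h^\circ}+\mathrm{lev}_{Z_h}\rangle$. Each leverage is either infinite almost everywhere on $\mathcal X_s$, or a sum of squares of affine functions on all of it. The constant coordinate forces $\lambda\ge1/m$.

*Sampling errors.* Let $\varepsilon=M^{-1/4}$. Apply Lemma 8(1) and Chebyshev's inequality to the empirical Gram matrix of an orthonormal basis of the affine functions. With probability $1-O(d^2\varepsilon^2)$ over the seed, $|\hat{\mathbb E}f^2-\|f\|^2|\le\varepsilon\|f\|^2$ for all affine $f$.

The other seeds contribute negligibly, because $y_h$ is bounded and the divergences are polynomially bounded by Lemma 8(2). We therefore assume this event. It gives $\omega\in[\beta\lambda/2,2\beta\lambda]$. It also makes empirical means and variances accurate to $O(\varepsilon)$ for functions with $\|f\|=O(1)$.

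*Regression errors.* After the shuffle, the $2m$ slots of step $h$ carry i.i.d. coins and anchor trajectories. They are matched to their episodes by an independent uniform bijection. Condition on $y_{h+1}$, which depends only on the lists of later steps, and on $Z_h^\circ,Z_h$. Suppose that $\omega\le1$, and put
$$q=c_h+\mathbb P_hy_{h+1}\in[-1,4],\qquad e^\circ=\hat q^\circ-q,\qquad e=\hat q-q.$$
Given the trajectories, reveal the bijection in order of decreasing $|\alpha_i(x)|$. Exchanging two unrevealed entries shows that the $i$-th martingale increment of $\hat q(x)$ lies in an interval of length at most $2|\alpha_i(x)|$. The mean over the bijection is a regression with the fixed cost $c_h$, to which (2) applies. Thus $e(x)$ is $C\,\mathrm{lev}_{Z_h}(x)$-sub-Gaussian, and similarly for $e^\circ$.

Let $\Delta$ be the conditional mean of $e$ given the first list and its episodes. It is the average normalized cost of the other $m$ episodes, minus $c_h$. By the same argument, $\Delta(x)$ is $(C/m)$-sub-Gaussian for each $x\in\mathcal X_s$. Let $\bar x$ be the mean of $\rho_h(\cdot|s)$. Then $\zeta=\langle e^\circ\rangle+\Delta(\bar x)-\langle\Delta\rangle$ is $C\lambda$-sub-Gaussian.

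The ratio $\|e\|^2/\langle\mathrm{lev}_{Z_h}\rangle$ is an average of the variables $e(x)^2/\mathrm{lev}_{Z_h}(x)$. By Jensen's inequality it has a bounded exponential moment, and the same holds for $e^\circ$. Hence, with probability at least $1-e^{-p}$,
$$\|e^\circ\|^2+\|e\|^2+\zeta^2\le Cp\lambda.\tag{9}$$
By Lemma 8(2), all centered terms below have polynomially bounded second moments. So by Cauchy–Schwarz, restricting to (9) changes their means negligibly.

*The benchmark's side.* Let $\Delta\mathrm{KL}$ be the change in $\mathrm{KL}(\rho_h(\cdot|s)\|\pi_h(\cdot|s))$. We claim that, up to a negligible term,
$$\mathbb E\,\Delta\mathrm{KL}\le\eta\,\mathbb E\big[(c_h+\mathbb P_h\Phi_{h+1})(\bar x)-\Phi_h(s)\big].\tag{10}$$
If $\omega>1$, this holds because $\Delta\mathrm{KL}=0$ and $\Phi_h(s)\le e^{-p}$.

Otherwise let $\gamma=g'(Y)$. By Lemma 8(3), a reset can only help. On (9), for small $\eta$, Lemma 8(1) gives
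$$\Delta\mathrm{KL}\le\eta\gamma\big[\hat q(\bar x)-\langle\hat q\rangle+C_0\eta\mathrm{Var}\,\hat q\big].$$
Also $\mathrm{Var}\,\hat q\le2\mathrm{Var}\,\hat q^\circ+Cp\lambda$. By the definition of $Y$, for large $C_2$ the bracket is at most
$$\big(q(\bar x)-Y\big)+\big((e-\Delta)(\bar x)-\langle e-\Delta\rangle\big)+\big(\zeta-\omega/2\big)+O(\varepsilon).$$
We treat the three terms in turn.

- By convexity and (6), $\gamma(q(\bar x)-Y)\le g(q(\bar x))-g(Y)\le(c_h+\mathbb P_h\Phi_{h+1})(\bar x)-\Phi_h(s)+e^{-p}$.
- The second term is centered given the first list, which determines $\gamma$.
- For the third, let $Y_0=\langle q\rangle-2C_0\eta\mathrm{Var}\,q-\omega$ and $\gamma_0=g'(Y_0)$. These do not depend on the regression errors. On (9), $|Y-Y_0|\le C\sqrt{p\lambda}+O(\varepsilon)\le1/(2p)$. Since $|(\log g')'|\le p$, we get $\gamma\ge\gamma_0/2$ and $|\gamma-\gamma_0|\le2p\gamma_0|Y-Y_0|$. Therefore
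$$\gamma(\zeta-\omega/2)\le\gamma_0\zeta+\gamma_0(Cp^2\lambda-\omega/4)+O(p\varepsilon)\le\gamma_0\zeta+O(p\varepsilon),$$
and $\gamma_0\zeta$ is centered.

This proves (10). The policy $\rho$ does not depend on the data, so we may sum (10) over its trajectories. Using $\Phi_1\ge y_1$ and $g(1)\le1+e^{-p}$, we obtain, up to a term of size at most $1/K$,
$$\mathbb E[y_1(s_1)]-1-V^\rho(c)\le\big(\mathcal K(\pi)-\mathbb E\mathcal K(\pi')\big)/\eta.\tag{11}$$

*The learner's side.* Let $Q_h,V_h\in[0,1]$ be the values of $\pi$ for $c$. Put $U_h=2+V_h-y_h$ and $u=\mathbb P_hU_{h+1}=2+Q_h-q$. Then $|U_h|\le4$ and $U_{H+1}=1$.

Since $2+V_h\in[-1,3]$, clipping $Y$ only decreases $U_h^2$. So if $\omega\le1$, on (9),
$$U_h(s)^2\le\langle u\rangle^2-2\langle u\rangle\langle e^\circ\rangle+C\eta(\mathrm{Var}\,Q_h+\mathrm{Var}\,u)+C\omega+O(\varepsilon).$$
The cross term is centered. For $C\eta\le1$, we have $\langle u\rangle^2+C\eta\mathrm{Var}\,u\le\langle u^2\rangle\le\langle\mathbb P_hU_{h+1}^2\rangle$. If $\omega>1$, then $U_h(s)^2\le16\min\{1,\omega\}$.

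Next, Lemma 8(1) and Minkowski's inequality give $\langle\mathrm{lev}^2\rangle\le C_0\langle\mathrm{lev}\rangle^2$ for each finite leverage. The Paley–Zygmund inequality then gives $\min\{1,\langle\mathrm{lev}\rangle\}\le C\langle\min\{1,\mathrm{lev}\}\rangle$, which also holds when the leverage is infinite. By Lemma 1, $\mathbb E\,\mathbb E^\pi\min\{1,\omega\}\le C\beta d/m$.

Summing over $h$ under $\pi$, and using $U-1\le(U^2-1)/2$,
$$V^\pi(c)+1-\mathbb E[y_1(s_1)]\le C\eta\mathcal V^\pi(c)+C\beta dH/m.\tag{12}$$

Add (11) and (12), and average over the assignment of episodes to steps. We have $\mathbb Ec=(\bar\ell+1)/(2H)$, and each value $c_h(x)$ has variance at most $1/(H^2m)$. By (3), $\mathbb E\mathcal V^\pi(c)\le\mathcal V^\pi(\bar\ell/H)+2/m$, which proves the lemma. ∎
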